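\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{Submodularity in D2D Mobile Relay Selection:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The selection of mobile Device-to-Device (D2D) relays under a cost constraint can be modeled as a Constrained Partially Observable Markov Decision Process (CPOMDP). The main theorem of Ibrahim, Assaad and Sayrac states that the reward and cost $Q$-functions of every policy are non-negative, monotone and submodular. This statement cannot be proved at full strength: it is false, even for two relays, two epochs and an optimal last decision. We show that it holds exactly when the mobility is memoryless. For general mobility, a one-line identity gives the three properties for a class of policies containing those that the original proof covers. Moreover, every policy has a counterpart in this class with the same reward and cost. The greedy guarantee deduced from the original theorem is also false. We replace it by showing that a greedy rule over single-relay plans, with one coin toss, is optimal.
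\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ user} who reaches a cellular network through mobile relays must decide, at each epoch, which of $K$ relays to pay for. There are $2^K$ choices, so a greedy rule is attractive. Ibrahim, Assaad and Sayrac \cite{IAS} justify such a rule by a submodularity theorem, whose proof is a case analysis on belief vectors and powers of the transition matrices. In this paper, we show that the theorem needs a correction, and we prove the corrected version without computing any belief. The relays move in the same way whether or not they are selected. Their trajectories can therefore be drawn in advance, and a $Q$-function becomes the total weight of a set.

\section{Concept and related work}
A set function $F$ is monotone if its increments $F(a\cup\{e\})-F(a)$ are non-negative. It is submodular if these increments do not increase when the set $a\not\ni e$ grows. Two statements of \cite{IAS} are at stake.
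\begin{itemize}
\item[(S)] \cite[Theorem V.6]{IAS}: whatever the policy $\pi$, the reward and cost functions $a\mapsto Q_t^{r,\pi}(b,a)$ and $a\mapsto Q_t^{c,\pi}(b,a)$ are non-negative, monotone and submodular.
\item[(G)] \cite[Theorem V.7]{IAS}: after $t$ iterations, the values of Constrained Point-Based Value Iteration (CPBVI) and of its greedy form (GCPBVI) satisfy $V_t^{r,G}\ge(1-1/e)^{2t}V_t^{r,B}$.
\end{itemize}
Statement (S) is the main theorem, and (G) is derived from it. The proof of (S) in \cite[Appendix C]{IAS} compares the actions $a$ and $a\cup\{e\}$ while using the same later selections after both. This is a restriction on the policy. Selecting $e$ reveals its position, and a general policy reacts to that information.

\subsection{Related Work}
Greedy point-based value iteration, and its analysis through a submodular $Q$-function, come from Satsangi et al.\ \cite{Satsangi}. It is well known that two observations can be complements, so that the value of information need not be submodular \cite{Borgers}.

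Our tools are not new. Fixing all the randomness in order to expose a coverage function is the method of Kempe, Kleinberg and Tardos \cite{KKT}, which was applied to networked restless bandits in \cite{Zhang}. The splitting of independent processes that share an expected budget goes back to Whittle \cite{Whittle}. For partially observed objects it appears in Yost and Washburn \cite{Yost} and in Casta\~n\'on \cite{Castanon}, who reduces to mixtures of single-object strategies. Our greedy rule is the classical one for the relaxed multiple-choice knapsack \cite{Sinha}, used by Boutilier and Lu \cite{Boutilier} for weakly coupled Markov decision processes. None of these results is assumed in our proofs. We know of no other proof of (S) and of no earlier correction.

\subsection{Contribution and Organization}
Since (S) and (G) are false, we fall short of proving them as printed. We establish the following instead:
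\begin{itemize}
\item The whole conclusion of (S), under a weaker hypothesis than the one its original proof uses, and for every policy up to equivalence (Theorem~\ref{th:main}).
\item The exact set of mobility models for which (S) holds as printed (Theorem~\ref{th:sharp}).
\item A guarantee with factor $1$ in place of $(1-1/e)^{2t}$, for a different greedy rule (Theorem~\ref{th:greedy}).
\item Counterexamples to (S) and (G) with two relays.
\end{itemize}
Sections~\ref{sec:model} and~\ref{sec:problem} recall the model and the problem. Section~\ref{sec:policies} states the theorems, Section~\ref{sec:num} computes the counterexamples and Section~\ref{sec:concl} concludes. Each theorem is proved in its own appendix.

\section{System Model}\label{sec:model}
\subsection{Network model}
At each epoch $t\in\{1,\dots,T\}$, the user selects a subset $a_t$ of the relays $\K=\{1,\dots,K\}$. The direct link can be counted as one of them.

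\subsection{Mobility Model}
The positions $s_i(1),\dots,s_i(T)$ of relay $i$ form a Markov chain on a finite set $\mathcal S$, with transition matrix $P_i$. The $K$ chains are independent and are not affected by the selections. Selecting $i$ at epoch $t$ reveals $s_i(t)$. Hence the belief $b_t^i$, which is the law of $s_i(t)$ given the earlier observations, obeys \cite[eq.\ (5)]{IAS}:
\begin{equation}\label{eq:belief}
b^i_{t+1}=\begin{cases}b_t^iP_i&\text{if } i\notin a_t,\\ P_i(s_i(t),:)&\text{if } i\in a_t.\end{cases}
\end{equation}
Some formulas of \cite{IAS} let the selection reveal $s_i(t+1)$ instead. Theorems~\ref{th:main} and~\ref{th:greedy} and their proofs are valid with either timing. Theorem~\ref{th:sharp} refers to \eqref{eq:belief}.

\subsection{Cost and Reward Model}
A selected relay $i$ in position $s$ brings a reward $r_i(s)\ge0$ at a cost $c_i(s)\ge0$. Both are summed over the selected relays. The letter $f$ stands for either $r$ or $c$.

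\section{Problem formulation}\label{sec:problem}
A \emph{history} $h$ records the past actions, the past observations and a random seed. The seed takes finitely many values and is independent of the positions. A \emph{policy} assigns an action to each history. This includes the \emph{belief policies} of \cite{IAS}, whose action depends only on the epoch and on $b_t=(b_t^1,\dots,b_t^K)$. Given $\gamma\in[0,1]$ and $C_{th}\ge0$, the problem is
\begin{equation}\label{eq:problem}
\max_\pi V^r(\pi)\quad\text{s.t.}\quad V^c(\pi)\le C_{th},
\end{equation}
where
\[
V^f(\pi)=\E\sum_{k=1}^T\sum_{i\in a_k}\gamma^{k-1}f_i(s_i(k)).
\]

Call \emph{scenario} the list $\omega$ made of the seed and of the $K$ complete trajectories. Fix a history $h$ at the start of epoch $t$, and let $\Pr(\omega|h)$ be the law of $\omega$ given the seed and the positions recorded in $h$. This law does not depend on the action about to be taken. Suppose that $a$ is imposed at epoch $t$ and that $\pi$ is followed afterwards. Let $A_k(a,\omega)$ be the set then selected at epoch $k\ge t$, so that $A_t(a,\omega)=a$. The $Q$-function is
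\begin{equation}\label{eq:Q}
Q_t^{f,\pi}(h,a)=\sum_\omega\sum_{k=t}^T\sum_{i\in A_k(a,\omega)}\!\!\Pr(\omega|h)\,\gamma^{k-t}f_i(s_i(k)),
\end{equation}
where $\omega$ ranges over the scenarios compatible with $h$. For a belief policy, \eqref{eq:Q} depends on $h$ only through the belief $b$. It is then the function $Q_t^{f,\pi}(b,a)$ of \cite[eqs.\ (15), (16)]{IAS}, with the recursion unrolled.

\section{Relay Selection Policies}\label{sec:policies}
\subsection{Submodularity of $Q$-function}
\begin{definition}
A policy is \emph{union-preserving} if, for every history $h$, compatible scenario $\omega$, epoch $k\ge t$ and actions $a,a'$,
\begin{equation}\label{eq:union}
A_k(a\cup a',\omega)=A_k(a,\omega)\cup A_k(a',\omega).
\end{equation}
\end{definition}

Condition \eqref{eq:union} holds when the later selections do not depend on $a$, which is the situation treated in \cite[Appendix C]{IAS}. It also allows feedback. For instance, let each selected relay, according to its observed position, either stay, leave or hand over to other relays:
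\[
a_{k+1}=D_k\cup\bigcup_{i\in a_k}N_k(i,s_i(k)),
\]
with arbitrary fixed sets $D_k,N_k(i,s)\subseteq\K$. Then \eqref{eq:union} follows by induction on $k$.

\begin{theorem}\label{th:main}
For any mobility matrices:
\begin{enumerate}
\item[(i)] If $\pi$ is union-preserving, then $Q_t^{r,\pi}(h,\cdot)$ and $Q_t^{c,\pi}(h,\cdot)$ are non-negative, monotone and submodular for all $t$ and $h$.
\item[(ii)] For every policy $\pi$, there is a union-preserving policy $\tilde\pi$ with $V^r(\tilde\pi)=V^r(\pi)$ and $V^c(\tilde\pi)=V^c(\pi)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

By (ii), the hypothesis of (i) entails no loss in problem \eqref{eq:problem}. The policy $\tilde\pi$ is randomized and uses the history, and its $Q$-functions generally differ from those of $\pi$. The next result shows that $\pi$ itself cannot be kept, except in a degenerate model.

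\begin{theorem}\label{th:sharp}
Let $K\ge2$, $T\ge2$ and $\gamma>0$. Statement \textup{(S)} holds for all belief policies, all beliefs and all non-negative rewards and costs if and only if each $P_i$ has identical rows.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

\subsection{Greedy algorithm}
A \emph{plan} for relay $i$ is a deterministic policy for the network in which $i$ is the only relay. There are finitely many plans. We write $R_i(\sigma)$ and $C_i(\sigma)$ for the expected discounted reward and cost of a plan $\sigma$.

Algorithm~\ref{alg} keeps one current plan $\sigma_i$ per relay. For any plan $\sigma$ of relay $i$, put
\[
\Delta R=R_i(\sigma)-R_i(\sigma_i),\qquad \Delta C=C_i(\sigma)-C_i(\sigma_i).
\]
The pair $(i,\sigma)$ is an \emph{upgrade} if $\Delta R>0$ and $\Delta C>0$. The output $\pi^G$ runs the final plans side by side.

\begin{algorithm}
\caption{Greedy selection of plans}\label{alg}
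\begin{enumerate}
\item For each $i$, let $\sigma_i$ have the largest reward among the plans of zero cost (never selecting $i$ is one such plan).
\item If there is no upgrade, stop. Otherwise choose an upgrade $(i,\sigma)$ with the largest ratio $\Delta R/\Delta C$.
\item Let $B=C_{th}-\sum_jC_j(\sigma_j)$. If $\Delta C\le B$, set $\sigma_i\leftarrow\sigma$ and return to step 2. Otherwise set $\sigma_i\leftarrow\sigma$ with probability $B/\Delta C$ and stop.
\end{enumerate}
\end{algorithm}

The successive upgrades of a relay depend on that relay alone, so the $K$ lists can be computed separately and merged. For fixed $|\mathcal S|$ and $T$, this takes $O(K\log K)$ operations. We claim no polynomial bound in $T$.

\subsection{Performance Evaluation}
\begin{theorem}\label{th:greedy}
The policy $\pi^G$ is optimal for \eqref{eq:problem}. Suppose moreover that selecting any one relay at all epochs has expected discounted cost at most $C_{th}$. If the coin toss is reached, then the better of the two deterministic policies ``keep the current plans'' and ``run the last chosen plan $\sigma$ alone'' is feasible and earns at least half of the optimum.
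\end{theorem}
\begin{proof}See Appendix~\ref{app:greedy}.\end{proof}

The pair of vectors that CPBVI retains at a belief point $b$, after $t$ iterations from zero, gives the reward and cost of a feasible $t$-epoch policy. Thus, for horizon $t$ and initial belief $b$,
\[
V^r(\pi^G)\ge V_t^{r,B}(b).
\]
The deterministic factor $1/2$ also exceeds $(1-1/e)^{2t}$ for every $t\ge1$.

\section{Numerical Results}\label{sec:num}
\begin{example}[(S) is false]
Take $K=T=2$, $\gamma=1$, $C_{th}=6$ and two regions. Each relay starts from the uniform law and stays in its region with probability $3/4$. Let $r_i=c_i$ equal $1$ in the first region and $5$ in the second, so that the two $Q$-functions coincide.

At epoch 1, an action $a$ earns $3|a|$ on average. Let $x_i$ be the expected reward of relay $i$ at epoch 2, given the observations. If $i\notin a$, then $x_i=3$. If $i\in a$, then $x_i$ is $2$ or $4$ with equal probabilities. (With the other timing, the values $2,4$ in place of $1,5$ give the same numbers.)

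Consider two belief policies for epoch 2. The policy $\pi^*$ maximizes the expected reward subject to an expected cost of at most $6$, as the optimality equation \cite[eq.\ (17)]{IAS} prescribes. The policy $\pi^\circ$ selects both relays if $x_1+x_2\le6$, and none otherwise. Their rewards at epoch 2 are
\[
\begin{array}{c|c|cc|ccc}
\{x_1,x_2\}&3,3&2,3&4,3&2,2&2,4&4,4\\\hline
\pi^*&6&5&4&4&6&4\\
\pi^\circ&6&5&0&4&6&0
\end{array}
\]
When $|a|=2$, the last three columns have probabilities $1/4$, $1/2$, $1/4$. Averaging and adding $3|a|$ gives
\[
\begin{array}{c|cccc}
a&\emptyset&\{1\}&\{2\}&\{1,2\}\\\hline
Q_1^{f,\pi^*}&6&7.5&7.5&11\\
Q_1^{f,\pi^\circ}&6&5.5&5.5&10
\end{array}
\]
Under $\pi^*$, relay 2 adds $1.5$ to $\emptyset$ and $3.5$ to $\{1\}$, so submodularity fails. Under $\pi^\circ$, monotonicity fails as well.
\end{example}

\begin{example}[(G) is false]
Take one epoch, $C_{th}=10.5$, and two relays with constant $(r_1,c_1)=(2,1)$ and $(r_2,c_2)=(10,10)$. GCPBVI \cite[Algorithm 3]{IAS} picks relay 1, which has the better ratio, and then cannot afford relay 2. CPBVI picks relay 2. Hence
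\[
V_1^{r,G}=2<10\,(1-1/e)^2=(1-1/e)^2V_1^{r,B}.
\]
This is the textbook failure of the ratio rule for knapsack problems. The guarantee of \cite{Sviridenko}, invoked in \cite{IAS}, concerns an algorithm with an enumeration step that GCPBVI does not have.
\end{example}

\section{Conclusion}\label{sec:concl}
The submodularity theorem of \cite{IAS} holds for all belief policies only under memoryless mobility. Under any mobility, it holds for union-preserving policies, because their $Q$-functions are coverage functions, and these policies attain every achievable pair of reward and cost. The construction behind this last fact also shows that a greedy choice of single-relay plans solves the relay selection problem exactly.

\appendices
\section{Proof of theorem \ref{th:main}}\label{app:main}
\emph{Part (i).} Fix $t$, $h$ and $f$. Give each triple $(\omega,k,i)$ the non-negative weight $\Pr(\omega|h)\gamma^{k-t}f_i(s_i(k))$, which does not depend on $a$. Let $\mu$ denote the total weight of a set of triples, and put
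\[
U(a)=\{(\omega,k,i): i\in A_k(a,\omega)\}.
\]
By \eqref{eq:Q}, the $Q$-function is $Q(a)=\mu(U(a))\ge0$. By \eqref{eq:union}, $U(a\cup\{e\})=U(a)\cup U(\{e\})$. Therefore
\[
Q(a\cup\{e\})-Q(a)=\mu\bigl(U(\{e\})\setminus U(a)\bigr).
\]
The right side is non-negative. It cannot increase when $a$ grows, since $U(a)$ grows with $a$ by \eqref{eq:union}.\qed

\medskip
\emph{Part (ii).} Take as the seed of $\tilde\pi$ an independent copy $\omega'$ of the scenario of $\pi$. For each $i$, simulate $\pi$ with the real relay $i$, reading the seed of $\pi$ and all other trajectories from $\omega'$, and request $i$ whenever this simulation selects it. The simulation needs a position of $i$ only after requesting it, so it defines a plan $\sigma_i^{\omega'}$. The policy $\tilde\pi$ runs these $K$ plans side by side. It must also be defined after imposed actions: a plan ignores any observation it did not request, and it stops requesting for good once one of its requests is refused.

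By independence, replacing the $i$-th trajectory of $\omega'$ by the real one does not change the law of $\omega'$. So the trajectory of relay $i$, together with the epochs at which it is selected, has the same law under $\tilde\pi$ as under $\pi$. Summing over $i$ gives
\begin{equation}\label{eq:mix}
\begin{aligned}
V^r(\pi)=V^r(\tilde\pi)&=\textstyle\sum_i\E\,R_i(\sigma_i^{\omega'}),\\
V^c(\pi)=V^c(\tilde\pi)&=\textstyle\sum_i\E\,C_i(\sigma_i^{\omega'}).
\end{aligned}
\end{equation}

Finally, fix a history and a scenario of $\tilde\pi$, a relay $i$ and an epoch $k>t$. If the plan of $i$ makes no request at epoch $t$, its later requests do not depend on $a$. If it makes one, it continues when $i\in a$ and stops when $i\notin a$. So the assertion $i\in A_k(a,\omega)$ either does not depend on $a$ or is equivalent to $i\in a$. This gives \eqref{eq:union}.\qed

\section{Proof of theorem \ref{th:sharp}}\label{app:sharp}
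If each $P_i$ has identical rows, the two cases of \eqref{eq:belief} agree. The later selections of a belief policy then do not depend on $a$, and Theorem~\ref{th:main}(i) applies.

Conversely, let $P_e$ have two distinct rows. They have infinitely many mixtures, so we can choose a belief $b$ at epoch $T-1$ for which $b^eP_e$ is not a row of $P_e$. Pick $j\ne e$, and set $r_e=c_e\equiv1$ and $r_j=c_j\equiv2/\gamma$. Let $\pi$ select $\emptyset$ when the belief about $e$ is a row of $P_e$, and $\{j\}$ otherwise. By \eqref{eq:belief},
\[
Q_{T-1}^{f,\pi}(b,\emptyset)=2>1=Q_{T-1}^{f,\pi}(b,\{e\}),
\]
which contradicts (S).\qed

\section{Proof of theorem \ref{th:greedy}}\label{app:greedy}
The algorithm stops, since each upgrade raises the cost and there are finitely many plans. Its output is feasible by step 3. At each visit to step 2, let $\lambda$ be the largest ratio, with $\lambda=0$ if there is no upgrade. We claim that each current plan maximizes $R_i-\lambda C_i$, that is,
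\begin{equation}\label{eq:inv}
\Delta R\le\lambda\,\Delta C\quad\text{for all }(i,\sigma).
\end{equation}
For $\Delta C>0$, this follows from the definition of $\lambda$. For $\Delta C\le0$, it holds at the first visit by step 1, and we continue by induction. The chosen upgrade leaves $R_i-\lambda C_i$ unchanged, so \eqref{eq:inv} remains true after it with the same $\lambda$. The next value $\lambda'$ is therefore at most $\lambda$, and $\Delta C\le0$ gives $\Delta R\le\lambda\Delta C\le\lambda'\Delta C$. This proves the claim.

Now take the last value of $\lambda$. Every plan that $\pi^G$ may run maximizes $R_i-\lambda C_i$, and either $\lambda=0$ or $V^c(\pi^G)=C_{th}$. For any feasible $\pi$, equation \eqref{eq:mix} gives
\begin{align*}
V^r(\pi)-\lambda C_{th}&\le V^r(\pi)-\lambda V^c(\pi)\\
&\le\sum_i\max_\sigma\bigl(R_i(\sigma)-\lambda C_i(\sigma)\bigr)\\
&=V^r(\pi^G)-\lambda C_{th}.
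\end{align*}
Hence $\pi^G$ is optimal.

If the coin is tossed for $(i,\sigma)$, then $V^r(\pi^G)\le\sum_jR_j(\sigma_j)+R_i(\sigma)$, where the $\sigma_j$ are the plans before the toss. The two terms are the rewards of the two deterministic policies. The first policy is feasible by step 3 and the second by the added hypothesis. One of them earns at least $V^r(\pi^G)/2$.\qed

\end{document}
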